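# The Price of Stability in DDCL-INCRT: Twice the Heads, or an Exact Number of Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

DDCL-INCRT adds heads until the uncaptured part of an antisymmetric attention signal falls below a threshold. The result is presented as a measurement of the task, comparable to a principal component analysis. This paper asks whether the measurement can be made stable: can the captured subspace depend continuously on the signal?

It cannot, and the cost is determined exactly. Suppose that $k$ heads suffice for each individual signal in dimension $d>2k$. A continuous rule needs $2k$ heads, even if the spectrum is known in advance and heads may fade in and out. With $k+s$ heads, $0\le s<k$, the least number of continuous rules that together handle every signal is

$$\left\lfloor \frac{k(2d-3k-1)}{(s+1)(s+2)}\right\rfloor+1 .$$

The best single rule with Lipschitz constant $\Lambda$ fails on a fraction of order $\Lambda^{-(s+1)(s+2)}$ of the signals. If heads cannot fade and $d\ge 2(k+s+1)$, the order is $\Lambda^{-2(s+1)}$. Explicit constructions match all these lower bounds.

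**Keywords:** incremental architecture; antisymmetric attention; stability analysis; continuous selection; degeneracy loci

## 1. Introduction

### 1.1 The problem: a minimal architecture need not be a stable one

The growth mechanism of DDCL-INCRT [1] acts on an antisymmetric matrix $A$. Each head captures one direction. Growth ends when the compression of $A$ to the remaining directions is small. In [1], the outcome is described as minimal and independent of the random initialisation.

A measurement should also give nearby answers on nearby inputs. For a symmetric matrix with a spectral gap, the leading eigenspace has this property [3]. An antisymmetric matrix behaves differently. Its spectral components are planes, and removing any one direction from a plane cancels that whole component. A minimal architecture must therefore make a choice that the signal does not specify.

In dimension three the difficulty is familiar. The signal is a rotation about an axis, and a single head that cancels it is a line perpendicular to the axis. The hairy ball theorem forbids a continuous choice of this line. In higher dimensions, a few spare heads might be expected to remove the difficulty. The question is how many are needed, and what each one buys.

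### 1.2 The approach: architectures as quadratic forms

Every architecture defines a complex symmetric form on the active eigenspace of $A$. If the architecture is sufficient and has $s$ spare heads, this form has corank at most $s$. Conversely, a form of corank at most $s$ can be converted into a sufficient architecture by an explicit formula.

The stability problem thus becomes a problem about where families of symmetric forms degenerate. Schubert calculus decides when degeneration is unavoidable.

### 1.3 Contributions

**The stable head count.** A continuous, always sufficient rule exists exactly when it may use at least $\min(2k,d-1)$ heads (Theorem 1). Below this number, every always sufficient rule has jumps of a size independent of the dimension (Corollary 2).

**Heads against restarts.** The least number of continuous rules that cover all signals is found for every head budget (Theorem 2).

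**Sensitivity against failure.** The optimal failure exponent of Lipschitz rules is quadratic in the number of spare heads when heads can fade (Theorem 3). It is linear when they cannot (Theorem 4).

**Scope.** The results concern the antisymmetric residual criterion of [1] and hold for every method of choosing heads. They make no claim about task accuracy. The standalone INCRT paper [2] uses a symmetrised operator, to which they do not apply.

### 1.4 How to read this paper

Section 2 reviews earlier work. Part I develops the linear algebra, Part II the obstruction and the exact counts, and Part III the failure rates. Table 1 separates what is borrowed from what is new.

*Table 1. Origin of the results.*

| Result | Status | Source |
|---|---|---|
| Class of a symmetric degeneracy locus | Inherited | [9, 10] |
| Horn criterion for Schubert products | Inherited | [11] |
| Cup-product and dilatation arguments | Inherited | [5, 14] |
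| Non-vanishing of staircase products | Extended | Lemma 5, extending a case of [12] |
| Passage between architectures and forms | New | Lemmas 1 and 3 |
| Stable head count and restart count | New | Theorems 1 and 2 |
| Sharp failure exponents | New | Theorems 3 and 4 |

## 2. Related Work

### 2.1 Incremental architectures

The analyses in [1, 2] address termination, minimality, and stability along a training trajectory. They do not address the dependence of the final subspace on the task. Lemma 2 confirms that the minimal head count is a function of the spectrum. The obstruction found here concerns the directions of the heads.

### 2.2 Continuous selection

Cancelling an antisymmetric form amounts to choosing an isotropic subspace. The closest earlier work is that of Beltiță and Beltiță [4], who study continuous selections of maximal isotropic subspaces. That setting corresponds to zero threshold and no spare heads. Its basic obstruction is classical: a symplectic bundle with a Lagrangian subbundle has $2c_1=0$. This argument does not cover spare heads or heads of varying strength.

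Counting continuous branches by cup products goes back to Schwarz [5], and Smale [6] applied it to algorithms. In machine learning, topological obstructions are known for continuous canonicalisation [7] and for replicability [8]. The use of differential forms to turn such obstructions into Lipschitz bounds follows Gromov [14].

### 2.3 Degeneracy loci

Józefiak, Lascoux and Pragacz [9] and Harris and Tu [10] computed the class of the locus where a symmetric form drops rank. Non-emptiness theorems such as Graham's [13] assume ampleness, which is not available here in general. Debarre and Manivel [12] determined when an intersection of quadrics contains a linear space, which corresponds to the case $t=k$ of Lemma 5. That lemma treats every corank, using Belkale's form [11] of the theorem of Klyachko, Knutson and Tao.

# Part I: Architectures and Forms

## 3. Setup and Notation

### 3.1 Tasks

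In [1], the residual matrix is $P^\perp AP^\perp$, where $A=XM_aX^\top$ is antisymmetric and $P^\perp$ projects away from the captured directions. Only antisymmetry is used below, and $d\ge2$ denotes the size of $A$.

Fix a real antisymmetric matrix $A_0$ with eigenvalues $\pm i\nu_1,\pm i\nu_2,\dots$, where $\nu_1\ge\nu_2\ge\cdots\ge0$. The list is extended by zeros. Fix a threshold $\theta\ge0$, and let $k\ge1$ satisfy

$$\nu_k>\theta\ge\nu_{k+1}.$$

A *task* is a point of the orbit

$$\mathcal O=\{gA_0g^\top:g\in SO(d)\}.$$

The orbit carries its invariant probability measure $\mathbb P$. All tasks have the same spectrum, so no eigenvalue ever crosses the threshold. Impossibility on $\mathcal O$ implies impossibility on any larger class of tasks.

### 3.2 Architectures and rules

**Definition 1.** An *architecture with $m$ heads* is a real symmetric matrix $\Pi$ with $0\preceq\Pi\preceq I$ and rank at most $m$. It is *hard* if it is an orthogonal projector of rank $m$. It is *sufficient* for $A$ if

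$$\|(I-\Pi)A(I-\Pi)\|\le\theta$$

in operator norm. Otherwise it *fails* on $A$.

Hard architectures are those of [1], with $I-\Pi=P^\perp$. A general architecture has the form $\sum_{h\le m}g_hu_hu_h^\top$, with orthonormal directions $u_h$ and gates $g_h\in[0,1]$. Gates allow heads to be grown and pruned continuously.

**Definition 2.** A *rule with $m$ heads* assigns an architecture $\Pi(A)$ with $m$ heads to every $A\in\mathcal O$. Several rules *cover* $\mathcal O$ if, for each task, at least one of them is sufficient.

A procedure with a fixed random seed defines one rule, and $L$ restarts define $L$ rules. Lipschitz constants refer to the Frobenius norm. The positive constants $c,C$ may depend on $d$, the spectrum, $\theta$, $m$ and $L$. They never depend on the rules or on the parameters $\varepsilon,\Lambda$.

### 3.3 Joint notation

Let $E\subset\mathbb R^d$ be the $2k$-dimensional invariant subspace of $A$ belonging to $\nu_1,\dots,\nu_k$, and let $P_E$ be its projector. On $E$, put

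$$J=A|A|^{-1},\qquad B=|A|^{1/2},\qquad\text{where } |A|=(-A^2)^{1/2}.$$

On $E^\perp$, put $J=0$ and $B=I$. Then

$$A=BJB+A',\qquad A'=A(I-P_E),\qquad \|A'\|=\nu_{k+1}.\tag{1}$$

On $\mathcal O$, the matrices $P_E,J,B,B^{-1}$ are fixed polynomials in $A$, and hence are smooth.

The *active eigenspace*, belonging to the eigenvalues $i\nu_1,\dots,i\nu_k$, is

$$\mathcal E=\{x-iJx:x\in E\}\subset\mathbb C^d .$$

Its Hermitian projector is $P=\tfrac12(P_E-iJ)$. It is isotropic: $z^\top z'=0$ for $z,z'\in\mathcal E$. As $A$ varies, $\mathcal E$ is a complex vector bundle of rank $k$ on $\mathcal O$.

The isotropic $k$-planes in $\mathbb C^d$ form a compact complex manifold of dimension

$$D=k(d-k)-\frac{k(k+1)}2=\frac{k(2d-3k-1)}2 .$$

This manifold is connected if $d>2k$. If $d=2k$, it has two components, exchanged by a reflection. Let $Y$ be the component onto which $A\mapsto\mathcal E$ maps $\mathcal O$.

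A real symmetric matrix $S$ defines the complex symmetric form

$$\beta_S(z,z')=z^\top Sz'\qquad(z,z'\in\mathcal E).$$

Its singular values are written $\sigma_1\ge\dots\ge\sigma_k$. Takagi's factorisation gives orthonormal coordinates in which $\beta_S(z,z)=\sum_j\sigma_jz_j^2$. The real quadratic form $\operatorname{Re}\beta_S(z,z)$ therefore has eigenvalues $\pm\sigma_j$.

Whenever the number $s$ of spare heads appears, the conventions are

$$m=k+s,\qquad 0\le s<k,\qquad b=\frac{(s+1)(s+2)}2 .$$

## 4. Sufficiency as a Rank Condition

### 4.1 From architectures to forms

**Lemma 1 (Rank certificate).** *Let $\Pi$ be sufficient for $A$, and put $\kappa=(\nu_k-\theta)/(2\nu_1)$.*

1. *Every $z\in\mathcal E$ satisfies $\|\Pi z\|\ge\kappa\|z\|$.*
2. *If $\Pi$ has $k+s$ heads, then $\sigma_{k-s}(\beta_\Pi)\ge\kappa^2$.*

*Proof.* Put $R=I-\Pi$. For $z\in\mathcal E$,

$$z^*Az-z^*RARz=(\Pi z)^*Az+(Rz)^*A\Pi z .$$

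The left side has modulus at least $(\nu_k-\theta)\|z\|^2$. The right side has modulus at most $2\nu_1\|\Pi z\|\,\|z\|$. This proves part 1.

The real space $E\cap\ker\Pi$ has dimension at least $2k-(k+s)=k-s$. For $x$ in this space and $z=x-iJx$, the inequality $\Pi\succeq\Pi^2$ gives

$$\beta_\Pi(z,z)=-(Jx)^\top\Pi Jx\le-\|\Pi Jx\|^2=-\|\Pi z\|^2\le-\kappa^2\|z\|^2 .$$

By the min-max principle, $\operatorname{Re}\beta_\Pi$ has at least $k-s$ eigenvalues that are at most $-\kappa^2$. This proves part 2. ∎

**Lemma 2 (Head count for one task).** *The smallest sufficient architecture for each $A\in\mathcal O$ has $k$ heads.*

*Proof.* Lemma 1(1) forces rank at least $k$. Conversely, split $E$ into $k$ orthogonal invariant planes and capture one direction in each. The form $A$ vanishes on the remaining line of each plane, so the residual is $A'$. ∎

The second half of this proof is the greedy growth of [1], with a dominant eigenvector read as a real direction in a dominant plane.

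### 4.2 From forms to architectures

**Lemma 3 (Rule generated by a seed).** *Let $S$ be real symmetric with $\|S\|_F\le1$, and let $0<\varepsilon\le1$. There is a $C/\varepsilon$-Lipschitz rule with $k+s$ heads that is sufficient wherever $\sigma_{k-s}(\beta_S)\ge\varepsilon$.*

*Proof.* *Step 1 (An isotropic subspace).* Put

$$\Xi=\tfrac12(P_ESP_E+JSJ).$$

For $x\in E$ and $z=x-iJx$, one has $x^\top\Xi x=\frac12\operatorname{Re}\beta_S(z,z)$ and $\|z\|^2=2\|x\|^2$. The eigenvalues of $\Xi$ on $E$ are therefore $\pm\sigma_j(\beta_S)$.

Since $\Xi J=-J\Xi$, the map $J$ sends the positive spectral subspace of $\Xi$ to the negative one. Hence $x^\top Jx'=0$ on the range of the positive part $\Xi_+$. Put

$$G=B^{-1}\Xi_+B^{-1}.$$

Its range lies in $E$, and the form $A$ vanishes there by (1). Its eigenvalues, in decreasing order, satisfy $\lambda_j(G)\ge\sigma_j(\beta_S)/\nu_1$ for $j\le k$.

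*Step 2 (Gates).* Let $\tau=\varepsilon/(2\nu_1)$ and $f(x)=\min\{1,\max\{0,x/\tau\}\}$. Define

$$\Pi=f\bigl(\lambda_{k-s}(G)-\tau\bigr)\,\bigl(P_E-f(G)\bigr).\tag{2}$$

Then $0\preceq\Pi\preceq I$. If the scalar factor is non-zero, $f(G)$ has at least $k-s$ eigenvalues equal to one. Thus $\Pi$ always has rank at most $k+s$.

*Step 3 (Sufficiency).* If $\sigma_{k-s}(\beta_S)\ge\varepsilon$, the scalar factor equals one. Then $I-\Pi$ equals $f(G)$ on $E$ and $I$ on $E^\perp$. Step 1 gives $f(G)Af(G)=0$, so the residual is $A'$.

*Step 4 (Sensitivity).* Ordered eigenvalues are 1-Lipschitz. A Lipschitz scalar function acts on Hermitian matrices with the same Lipschitz constant in Frobenius norm. Hence $G$ is $C$-Lipschitz in $A$, and (2) is $C/\varepsilon$-Lipschitz. ∎

**Lemma 4 (Random seeds).** *Let $S$ be uniform in the Frobenius unit ball of real symmetric matrices. For every fixed task,*

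$$\Pr\nolimits_S\bigl[\sigma_{k-s}(\beta_S)\le\varepsilon\bigr]\le C\varepsilon^{2b}.$$

*Proof.* The real-linear map $S\mapsto\beta_S$ is onto. Indeed, any form $\beta$ on $\mathcal E$ extends to the real form $\beta\oplus\bar\beta\oplus0$ on $\mathbb C^d=\mathcal E\oplus\bar{\mathcal E}\oplus E^\perp_{\mathbb C}$. So $\beta_S$ has a bounded density with bounded support. By invariance, its law does not depend on the task.

Lebesgue measure on complex symmetric matrices induces the weight $\prod_j\sigma_j\prod_{i<j}|\sigma_i^2-\sigma_j^2|$ on singular values [15]. Confining the last $t=s+1$ of them to $[0,\varepsilon]$ leaves mass at most $C\varepsilon^{2t+t(t-1)}=C\varepsilon^{2b}$. ∎

# Part II: Exact Counts

## 5. The Obstruction to Stability

### 5.1 Inherited results

Let $\mathcal S$ be the tautological bundle on the Grassmannian $\mathrm{Gr}(k,\mathbb C^d)$. For $1\le t\le k$, let $\Omega_t$ be the Schubert class of the staircase partition $(t,t-1,\dots,1)$. It is the corresponding Schur polynomial in the Chern roots of $\mathcal S^*$, and has real degree $t(t+1)$. Three published facts are used.

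**(F1) Symmetric degeneracy [9, 10].** Let $\mathcal F$ be an algebraic vector bundle on a smooth complex variety, with an algebraic symmetric form. Suppose the locus of corank at least $t$ has codimension $t(t+1)/2$. Then its class is $2^t$ times the Schur polynomial of $(t,\dots,1)$ in the Chern roots of $\mathcal F^*$.

**(F2) Horn criterion [11, Theorem 0.1].** Let $\lambda^0,\dots,\lambda^L$ be partitions in the $k\times(d-k)$ rectangle. Their Schubert classes have non-zero product if and only if

$$\sum_{j=0}^L\sum_{a\in I_j}\lambda^j_a\le r(d-k)\tag{3}$$

for all $1\le r\le k$ and all $r$-subsets $I_0,\dots,I_L$ of $\{1,\dots,k\}$ whose Schubert classes in $\mathrm{Gr}(r,\mathbb C^k)$ have non-zero product. Here $I=\{a_1<\dots<a_r\}$ has codimension $\sum_i(k-r+i-a_i)$.

**(F3) Flag manifolds [16].** The adjoint orbits $\mathcal O$ and $Y$ of $SO(d)$ are orientable and have torsion-free integral cohomology. For a maximal torus $T$, the projection $SO(d)/T\to Y$ is injective on real cohomology. It factors through $\mathcal O$, so the same holds for $\mathcal O\to Y$.

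Let $\omega\in H^{2b}(\mathcal O;\mathbb Z)$ be the pull-back of $\Omega_{s+1}$ under $A\mapsto\mathcal E$.

### 5.2 Preliminary lemmas

**Lemma 5 (Staircase products).** *Let $d\ge2k$, $1\le t\le k$ and $L\ge1$. If $Lt(t+1)/2\le D$, then $\Omega_k\Omega_t^L\ne0$. Consequently, $\omega^L\ne0$ whenever $Lb\le D$.*

*Proof.* *Step 1 (Bounding the Horn sums).* Apply (F2) with $\lambda^0_a=k+1-a$ and $\lambda^j_a=(t+1-a)_+$ for $j\ge1$. These partitions fit in the rectangle because $d-k\ge k$. Consecutive parts differ by at most one, so

$$\sum_{a\in I_j}\lambda_a^j\le\sum_{a=k-r+1}^{k}\lambda_a^j+\operatorname{codim}I_j .$$

A non-zero product in $\mathrm{Gr}(r,\mathbb C^k)$ has total codimension at most $r(k-r)$. With $e=k-t$, the left side of (3) is therefore at most $r\,g(r)$, where

$$g(r)=k-\frac{r-1}2+L\,\frac{(r-e)_+\,(r-e+1)}{2r}.$$

*Step 2 (Convexity).* The hypothesis is exactly $g(k)\le d-k$. If $e=0$, then $g$ is affine with slope $(L-1)/2\ge0$, so $g(r)\le g(k)$.

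If $e\ge1$, then $g(r)\le k\le d-k$ for $1\le r\le e$. On $[e,k]$ the function $g$ is convex, because

$$\frac{(r-e)(r-e+1)}r=r+1-2e+\frac{e(e-1)}r .$$

Both endpoint values are at most $d-k$. Hence (3) always holds, and $\Omega_k\Omega_t^L\ne0$.

*Step 3 (Restriction to tasks).* The isotropic planes form the zero locus of the form $z^\top z'$ on $\mathcal S$. By (F1), this locus has class $2^k\Omega_k$. The projection formula then shows that $\Omega_t^L$ restricts to a non-zero real class on it.

If there are two components, the reflection exchanging them preserves $\mathcal S$, so the restriction to each is non-zero. Taking $t=s+1$ and applying (F3) gives $\omega^L\ne0$. ∎

**Lemma 6 (Vanishing of the obstruction).** *Let $\mathrm{Sym}_d$ be the space of real symmetric matrices. The pull-back of $\omega$ vanishes in real cohomology on the open set*

$$U_s=\{(A,S)\in\mathcal O\times\mathrm{Sym}_d:\operatorname{rank}\beta_S\ge k-s\}.$$

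*Proof.* Consider the tautological form over the total space of $\mathrm{Sym}^2\mathcal S^*$. It has corank at least $s+1$ on a subvariety of codimension $b$. By (F1), this subvariety represents the pull-back of $2^{s+1}\Omega_{s+1}$, so that class vanishes on its complement. The map $(A,S)\mapsto(\mathcal E,\beta_S)$ sends $U_s$ into this complement. ∎

For the next lemma, $Z$ is either $\mathrm{Sym}_d$ or the manifold of rank-$m$ orthogonal projectors. Let $\mathcal K\subset\mathcal O\times Z$ be the compact set of pairs $(A,\Pi)$ in which $\Pi$ is a sufficient architecture with $m$ heads.

**Lemma 7 (Localisation on the failure set).** *Let $a\in H^p(\mathcal O\times Z;\mathbb Z)$ vanish in real cohomology on an open set $U\supset\mathcal K$. Let $\Pi_1,\dots,\Pi_L$ be continuous rules with $m$ heads and values in $Z$, with graphs $\gamma_j(A)=(A,\Pi_j(A))$. Suppose that $\prod_j\gamma_j^*a\ne0$.*

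*Then the set $F$ of tasks on which all the rules fail is non-empty. If the rules are $\Lambda$-Lipschitz with $\Lambda\ge1$, then $\mathbb P(F)\ge c\Lambda^{-pL}$.*

*Proof.* Represent $a$ by a closed differential form $\alpha_0$, and write $\alpha_0=\mathrm d\xi$ on $U$. Choose a smooth function $\chi$ with compact support in $U$ that equals one near $\mathcal K$. Then $\alpha=\alpha_0-\mathrm d(\chi\xi)$ represents $a$ and vanishes near $\mathcal K$. It does not depend on the rules.

Fix closed forms representing a homogeneous basis of $H^*(\mathcal O;\mathbb Z)$. By (F3) and Poincaré duality, one of them, $\eta$, pairs with $\prod_j\gamma_j^*a$ to a non-zero integer. Smooth maps $\tilde\gamma_j$ that are uniformly close to $\gamma_j$ are homotopic to them, so

$$\left|\int_{\mathcal O}\tilde\gamma_1^*\alpha\wedge\dots\wedge\tilde\gamma_L^*\alpha\wedge\eta\right|\ge1 .\tag{4}$$

If the approximation is close enough, $\tilde\gamma_j^*\alpha$ vanishes wherever $\Pi_j$ is sufficient. The integrand then vanishes outside $F$, so $F\neq\emptyset$.

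In the Lipschitz case, mollification followed by projection onto $Z$ gives approximations that are $C\Lambda$-Lipschitz and take values in a fixed compact set. The integrand in (4) is then bounded by $C\Lambda^{pL}$. Hence $1\le C\Lambda^{pL}\,\mathbb P(F)$. ∎

**Proposition 1 (Unavoidable failure).** *If $1\le L\le D/b$, any $L$ continuous rules with $k+s$ heads fail on a common task. If they are $\Lambda$-Lipschitz with $\Lambda\ge1$, they all fail on a set of probability at least $c\Lambda^{-2bL}$.*

*Proof.* Apply Lemma 7 with $Z=\mathrm{Sym}_d$ and with $a$ the pull-back of $\omega$. Lemma 1 gives $\mathcal K\subset U_s$, and Lemma 6 gives the vanishing on $U_s$. Every graph satisfies $\gamma_j^*a=\omega$, and $\omega^L\ne0$ by Lemma 5. ∎

## 6. Stable Head Counts and Restart Counts

### 6.1 Main theorems

**Theorem 1 (Stability doubles the head count).** *A continuous rule with $m$ heads that is sufficient on all of $\mathcal O$ exists if and only if $m\ge\min(2k,d-1)$. The minimum is attained by a hard rule.*

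*Proof.* The rule $\Pi=P_E$ has $2k$ heads and is sufficient by (1). Any constant projector of rank $d-1$ is also sufficient, since an antisymmetric form vanishes on a line.

Conversely, let $m<\min(2k,d-1)$. By Lemma 2, only $m=k+s$ with $0\le s<k$ needs to be considered.

- If $d\ge2k+1$, then $b\le k(k+1)/2\le D$.
- If $d=2k$, then $s\le k-2$, so $b\le k(k-1)/2=D$.

In both cases Proposition 1 applies with $L=1$. ∎

**Theorem 2 (Exact trade-off between heads and restarts).** *For $0\le s<k$, the least number of continuous rules with $k+s$ heads that cover $\mathcal O$ is*

$$L^*=\left\lfloor\frac Db\right\rfloor+1=\left\lfloor\frac{k(2d-3k-1)}{(s+1)(s+2)}\right\rfloor+1 .$$

*Proof.* Proposition 1 gives the lower bound. For the upper bound, let $Lb>D$ and draw independent seeds $S_1,\dots,S_L$ as in Lemma 4. Consider

$$\psi=\max_j\sigma_{k-s}(\beta_{S_j})=\max_j\sigma_{k-s}(P^\top S_jP).$$

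This function depends only on $\mathcal E\in Y$, and it is 2-Lipschitz in the projector $P$.

The manifold $Y$ has real dimension $2D$, so it has an $\varepsilon$-net with at most $C\varepsilon^{-2D}$ points. By Lemma 4, the probability that $\psi\le3\varepsilon$ at some point of the net is at most $C\varepsilon^{2bL-2D}$. This is less than one for small $\varepsilon$. Some choice of seeds therefore gives $\psi\ge\varepsilon$ on all of $Y$, and the corresponding rules of Lemma 3 cover $\mathcal O$. ∎

### 6.2 Consequences

**Corollary 1 (Residual at a fixed budget).** *Let $m\le d-2$. For a single task, the least residual norm with $m$ heads is $\nu_{m+1}$. Among continuous rules with $m$ heads, the least worst-case residual norm is $\nu_{\lfloor m/2\rfloor+1}$.*

*Proof.* Let the threshold vary. By Lemma 2, a threshold $\theta$ can be met on one task exactly when at most $m$ of the $\nu_j$ exceed it. By Theorem 1, it can be met by a continuous rule exactly when at most $\lfloor m/2\rfloor$ of them do. If none exceeds it, $\Pi=0$ suffices. ∎

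**Corollary 2 (Size of the jumps).** *Let $m<\min(2k,d-1)$, and let $\Pi$ be any rule with $m$ heads that is sufficient on all of $\mathcal O$. For every $\rho>0$ there are tasks $A_1,A_2$ with*

$$\|A_1-A_2\|_F<\rho,\qquad \|\Pi(A_1)-\Pi(A_2)\|\ge\Bigl(\frac{\nu_k-\theta}{2\nu_1}\Bigr)^2 .$$

*Proof.* Suppose not, and write $m=k+s$. Take a finite partition of unity $(\chi_j)$ subordinate to open $\rho$-balls with centres $A_j\in\mathcal O$. The continuous map $S(A)=\sum_j\chi_j(A)\Pi(A_j)$ satisfies $\|S(A)-\Pi(A)\|<\kappa^2$. By Lemma 1(2), its graph lies in $U_s$. Lemma 6 then gives $\omega=0$. This contradicts Lemma 5, because $b\le D$ as in the proof of Theorem 1. ∎

When $k<d-1$, Corollary 2 applies to greedy growth under every convention for choosing the real directions.

# Part III: The Cost of Bounded Sensitivity

## 7. Failure Rates with Gated Heads

An obstruction at one exceptional task might have no practical effect. Once the sensitivity of the rule is bounded, however, the failure set must have a definite size.

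**Theorem 3 (Sharp failure exponent).** *Let $0\le s<k$ and $1\le L\le D/b$. Among all families of $L$ rules with $k+s$ heads and Lipschitz constant at most $\Lambda$, the infimum of the probability that all fail is*

$$\Theta\bigl(\Lambda^{-L(s+1)(s+2)}\bigr)\qquad(\Lambda\to\infty).$$

*Proof.* Proposition 1 gives the lower bound. By Lemma 4 and Fubini's theorem, for each $\varepsilon$ there are seeds with

$$\mathbb P\Bigl(\max_j\sigma_{k-s}(\beta_{S_j})\le\varepsilon\Bigr)\le C\varepsilon^{2bL}.$$

Lemma 3 with $\varepsilon=C/\Lambda$ then gives the upper bound. ∎

## 8. Failure Rates with Hard Heads

Rule (2) lets spare heads fade where they are not needed. This section shows that the fading is essential to its failure rate.

### 8.1 Preliminary lemmas

**Lemma 8 (An obstruction of lower degree).** *Let $d\ge2(k+s+1)$. For every real vector bundle $Q$ on $\mathcal O$, the Chern class $c_{s+1}(Q_{\mathbb C}-\mathcal E)$ is non-zero.*

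*Proof.* Put $t=s+1\le k$. The matrix $A_0$ has $t$ orthogonal invariant planes in $E$ and, by the hypothesis on $d$, another $t$ in $E^\perp$. Pair them, and identify each pair with $\mathbb C^2$ so that $A_0$ acts as $\operatorname{diag}(i\nu,i\nu')$ with $\nu>\theta\ge\nu'\ge0$.

For a complex line $\ell\subset\mathbb C^2$, replace this block by the operator that acts as $i\nu$ on $\ell$ and as $i\nu'$ on $\ell^\perp$. Since $U(2)\subset SO(4)$, this defines a map $(\mathbb{CP}^1)^t\to\mathcal O$. Under this map, $\mathcal E$ pulls back to the sum of the $t$ tautological line bundles and a trivial bundle.

The cohomology of $(\mathbb{CP}^1)^t$ modulo 2 is $\mathbb F_2[x_1,\dots,x_t]/(x_1^2,\dots,x_t^2)$. Every class of positive degree in this ring has square zero. Writing $w$ for the total Stiefel–Whitney class, the pull-backs satisfy

$$c(Q_{\mathbb C})\equiv w(Q)^2=1,\qquad c(\mathcal E)^{-1}\equiv\prod_j(1+x_j).$$

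The class in question therefore reduces to $x_1\cdots x_t\ne0$. ∎

**Lemma 9 (A hard rule).** *Let $\iota:\mathbb R^m\to\mathbb R^d$ be a linear isometry, with $m=k+s$, and let $0<\varepsilon\le1$. There is a $C/\varepsilon$-Lipschitz hard rule with $m$ heads that is sufficient wherever $\sigma_k(P\iota)\ge\varepsilon$.*

*Proof.* *Step 1 (Construction).* Obtain $V\in\mathbb C^{d\times m}$ from $P\iota$ by replacing each singular value $\sigma$ with $\min(1,\sigma/\varepsilon)$. Applying the odd extension of this function to the Hermitian dilation of $P\iota$ shows that $V$ is $C/\varepsilon$-Lipschitz in $A$. Write $V^*V=M+iN$ with $M,N$ real, and put

$$G=(\tfrac12I-M)_+,\qquad \Phi=\operatorname{Re}V+\iota G .$$

Let $\Pi$ be the orthogonal projector onto the range of $B\Phi$.

*Step 2 (Constant rank).* Let $x\in\mathbb R^m$ be a unit vector, and put $u=x^\top Gx\in[0,\frac12]$. The matrix $\iota^\top V=(P\iota)^*V$ is positive semidefinite, so

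$$\|\Phi x\|\ge(\iota x)^\top\Phi x\ge u .$$

The vector $Vx$ lies in the isotropic space $\mathcal E$, so

$$\|\operatorname{Re}Vx\|^2=\tfrac12\|Vx\|^2=\tfrac12x^\top Mx\ge\tfrac12(\tfrac12-u).$$

Also $\|Gx\|^2\le u/2$. If $u\le1/8$, these two bounds give $\|\Phi x\|\ge(\sqrt3-1)/4>1/8$. Thus $\|\Phi x\|\ge1/8$ in all cases. It follows that $\Pi$ has rank $m$ and is $C/\varepsilon$-Lipschitz.

*Step 3 (Sufficiency).* Suppose $\sigma_k(P\iota)\ge\varepsilon$. Then $VV^*=P$, and $M+iN$ is a projector. The imaginary part of $(M+iN)^2=M+iN$ reads $MN+NM=N$. Hence $N$ maps the $\mu$-eigenspace of $M$ into its $(1-\mu)$-eigenspace. Let $F_-$ and $F_+$ be the spectral subspaces of $M$ for the eigenvalues below and above $\frac12$.

Let $w\in\mathbb R^d$ be orthogonal to the range of $\Phi$, and write $V^*w=p+iq$. Then $p=-G\iota^\top w\in F_-$. The projector $M+iN$ fixes $p+iq$, so $(I-M)q=Np\in F_+$. Since $I-M$ is invertible on $F_+^\perp$, this forces $q\in F_+$.

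For two such vectors $w,w'$, the orthogonality of $F_-$ and $F_+$ gives

$$-\tfrac12w^\top Jw'=\operatorname{Im}(w^\top VV^*w')=p^\top q'-q^\top p'=0 .$$

If $v\in\ker\Pi$, then $Bv$ is such a vector. The form $BJB$ therefore vanishes on $\ker\Pi$. By (1), the residual norm is at most $\nu_{k+1}\le\theta$. ∎

### 8.2 Main theorem

**Theorem 4 (Sharp failure exponent for hard heads).** *Let $0\le s<k$ and $d\ge2(k+s+1)$. Among hard rules with $k+s$ heads and Lipschitz constant at most $\Lambda$, the infimum of the failure probability is*

$$\Theta\bigl(\Lambda^{-2(s+1)}\bigr)\qquad(\Lambda\to\infty).$$

*Proof.* *Lower bound.* Let $Z$ be the manifold of rank-$m$ projectors, with tautological bundle $Q$. On $\mathcal O\times Z$, put $a=c_{s+1}(Q_{\mathbb C}-\mathcal E)$. Let $U$ be the open set on which $\Pi:\mathcal E\to Q_{\mathbb C}$ is injective. It contains $\mathcal K$ by Lemma 1(1).

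On $U$, the difference $Q_{\mathbb C}-\mathcal E$ is represented by a bundle of rank $s$, so $a$ vanishes there. By Lemma 8, the pull-back of $a$ by the graph of any continuous hard rule is non-zero. Lemma 7 applies with $p=2(s+1)$ and $L=1$.

*Upper bound.* Draw $W$ uniformly from the Frobenius unit ball of $\mathbb R^{d\times m}$, and let $\iota$ be its polar factor. Then $\sigma_k(PW)\le\sigma_k(P\iota)$. The map $P:\mathbb R^d\to\mathcal E$ is onto. Hence $PW$, viewed as a complex $k\times m$ matrix, has a bounded density with bounded support, the same for every task.

For such matrices, Lebesgue measure induces the weight $\prod_j\sigma_j^{2s+1}\prod_{i<j}(\sigma_i^2-\sigma_j^2)^2$ on singular values [15]. So $\sigma_k(PW)\le\varepsilon$ with probability at most $C\varepsilon^{2s+2}$. By Fubini's theorem, some $\iota$ satisfies $\mathbb P(\sigma_k(P\iota)\le\varepsilon)\le C\varepsilon^{2s+2}$. Lemma 9 with $\varepsilon=C/\Lambda$ completes the proof. ∎

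## 9. Discussion

### 9.1 What a spare head buys

Table 2 evaluates the formulas for $d=64$, the dimension of the synthetic experiments in [1], and $k=8$.

*Table 2. Exact values for $d=64$ and $k=8$. An exponent $e$ means that the best single $\Lambda$-Lipschitz rule fails with probability $\Theta(\Lambda^{-e})$.*

| Heads | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 | 16 |
|---|---|---|---|---|---|---|---|---|---|
| Rules needed, gated | 413 | 138 | 69 | 42 | 28 | 20 | 15 | 12 | 1 |
| Exponent, gated | 2 | 6 | 12 | 20 | 30 | 42 | 56 | 72 | no failure |
| Exponent, hard | 2 | 4 | 6 | 8 | 10 | 12 | 14 | 16 | no failure |

Two design options follow. If stability is required on every task, heads should be grown in pairs that span whole invariant planes. Theorem 1 shows that nothing cheaper exists when $d>2k$. If rare failures are acceptable, one gated spare head already raises the exponent from 2 to 6.

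### 9.2 Open directions

The constants in Theorems 3 and 4 have not been tracked as functions of $d$ and the spectrum, so those results are asymptotic in $\Lambda$. The hard exponent for $d<2(k+s+1)$ is not determined. For hard rules with spare heads, Theorem 2 gives a lower bound on the restart count, and the exact count remains open.

## 10. Conclusions

The spectrum of the antisymmetric attention signal fixes how many heads one task needs. In dimension $d>2k$, choosing those heads continuously across tasks needs exactly twice as many. Between the two budgets, the number of restarts has a closed form, and the failure rate of Lipschitz rules has a sharp exponent. Heads that are redundant on every individual task can therefore be indispensable to a stable procedure.
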